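# The Heaviest Broken Bond in the Lévy Spin Glass

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how heavy an unsatisfied bond can be in the Lévy spin glass on $N$ spins, with symmetric Pareto couplings of index $0<\alpha<2$ scaled by $N^{-1/\alpha}$. At every temperature, and in the ground state, the heaviest broken bond has weight of order $\ln N$ and rank of order $N/(\ln N)^\alpha$. For inverse temperatures $\beta$ up to a threshold strictly larger than the critical value $\beta_\alpha$, its weight is asymptotic to $\ln N/(2\beta)$, and the heaviest broken bonds converge to a Poisson process whose intensity involves the sum of all even multiple overlaps. For large $\beta$ this law fails and the sum diverges: its terms decay polynomially in the number of replicas, with exponents comparable to the temperature. For $\beta>\beta_\alpha$, the convergence of the overlaps and of the point process relies on the recently proved Mézard–Parisi formula.

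## 1 Introduction

In a spin glass, no configuration satisfies all the bonds. In the Sherrington–Kirkpatrick model, each single bond is cheap to break. In the Lévy model of Cizeau and Bouchaud [3], the weights of the bonds range from $N^{-1/\alpha}$ to about $N^{1/\alpha}$, and one expects the heaviest ones to be satisfied. This paper asks where, in this range, bonds start to break, and what breaks them.

Janzen, Engel and Mézard [9] analyzed the model by the cavity method, separating strong bonds from weak ones. Like [3], they place the spin glass transition at an explicit inverse temperature $\beta_\alpha$. On the mathematical side, Jagannath and Lopatto [8] proved that the free energy converges for $1<\alpha<2$. Chen, Kim and Sen [2] obtained a variational formula for it and studied the regime $\beta<\beta_\alpha$.

The closest earlier result is [2, Theorem 2.12]. For regularly varying tails of index $\alpha<1$ and positive temperature, it shows that a Gibbs sample satisfies the $N^\kappa$ heaviest bonds whenever $\kappa<\min(1/2,1-\alpha)$. The authors expected that this exponent could be improved. Satisfied heavy bonds also underlie the metastability results of Gheissari and Grant [6] and the highly disordered model of Newman and Stein [10].

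We work with Pareto couplings and any $0<\alpha<2$. We show that the first broken bond has rank of order $N/(\ln N)^\alpha$ at every temperature, including zero. Two mechanisms produce this scale. Thermal noise breaks a bond of weight $x$ with probability about $e^{-2\beta x}$, and so reaches the weight $\ln N/(2\beta)$. Frustration can concentrate the strain of about $x$ bonds of order one on a single bond of weight $x$. This has probability at least $e^{-Cx}$, with $C$ independent of the temperature.

The thermal value is correct on an interval of $\beta$ that extends strictly beyond $\beta_\alpha$, where we obtain a Poisson limit with an intensity expressed through the multiple overlaps. It is wrong for large $\beta$. The extreme broken bonds therefore have a threshold of their own, different from $\beta_\alpha$.

## 2 Main Results and Open Problems

Fix $0<\alpha<2$. A *bond* is a pair $e=ij$ of distinct elements of $[N]=\{1,\dots,N\}$, and $\sigma_e=\sigma_i\sigma_j$. The couplings $J_e$ are independent copies of a symmetric variable $J$ with
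$$\mathbb P(|J|>x)=\min(1,x^{-\alpha}/N).$$
For $0<\beta<\infty$, the Gibbs measure on $\{-1,1\}^N$ is $G_N(\sigma)\propto\exp(\beta\sum_eJ_e\sigma_e)$. For $\beta=\infty$, it is uniform on the maximizers of $\sum_e J_e\sigma_e$. We write $\langle\cdot\rangle$ for the average over independent samples $\sigma,\sigma^1,\sigma^2,\dots$ from $G_N$, and $\mathbf P,\mathbf E$ for the joint law and expectation of the disorder and $\sigma$. As in [2], set
$$\beta_\alpha=\Bigl(\int_0^\infty\tanh^2(x)\,\mu(dx)\Bigr)^{-1/\alpha},\qquad \mu(dx)=\frac{\alpha\,dx}{x^{1+\alpha}},\qquad R_k=\frac1N\sum_{i\le N}\sigma_i^1\cdots\sigma_i^k .$$

The *weight* of $e$ is $|J_e|$, and $e$ is *broken* if $J_e\sigma_e<0$. Let $B_N$ be the largest weight of a broken bond, with $B_N=0$ if there is none. Let $r_N=\#\{e:|J_e|\ge B_N\}$ be its rank.

### 2.1 Behavior at Any Temperature

**Theorem 2.1.** There are constants $0<c_0<C_0$, depending only on $\alpha$, such that for every $0<\beta\le\infty$ and $\varepsilon>0$, with $\mathbf P$-probability tending to one,
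$$\max\Bigl(\frac1{2\beta}-\varepsilon,\;c_0\Bigr)\le\frac{B_N}{\ln N}\le\max\Bigl(\frac1{2\beta},\;C_0\Bigr).$$
Moreover, $2r_NB_N^\alpha/N\to1$ in probability. In particular, $r_N$ is of order $N/(\ln N)^\alpha$.

For Pareto couplings, the conclusion of [2, Theorem 2.12] thus holds for every $\kappa<1$, for every $0<\alpha<2$, and in the ground state.

### 2.2 Multiple Overlaps

The finer behavior of $B_N$ involves the overlaps of arbitrarily many replicas.

**Theorem 2.2.** For $0<\beta<\infty$ and $k\ge1$, the limit $q_k(\beta)=\lim_{N\to\infty}\mathbb E\langle R_{2k}^2\rangle$ exists. It vanishes for $\beta\le\beta_\alpha$. There are $c,C>0$, depending only on $\alpha$, such that
$$c\,k^{-C/\beta}\le q_k(\beta)\le C\,k^{-c/\beta}\qquad\text{for all }\beta\ge C\text{ and }k\ge1 .$$

Consequently, the quantity
$$\chi(\beta)=1+2\sum_{k\ge1}q_k(\beta)$$
equals $1$ for $\beta\le\beta_\alpha$ and is infinite for large $\beta$. For $1<\alpha<2$ and $\beta<\beta_\alpha$, the vanishing of $q_k$ is part of [2, Theorem 2.4].

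### 2.3 Poisson Statistics and the End of the Thermal Regime

Let $\ell_N=\ln N-(1+\alpha)\ln\ln N$.

**Theorem 2.3.** There exists $\bar\beta>\beta_\alpha$ such that the following holds for $0<\beta\le\bar\beta$. We have $\chi(\beta)<\infty$, and under $\mathbf P$ the point process $\sum_{e\text{ broken}}\delta_{2\beta|J_e|-\ell_N}$ converges in distribution to the Poisson process on $\mathbb R$ with intensity $\frac\alpha2(2\beta)^\alpha\chi(\beta)e^{-y}dy$. Furthermore, for every $y\in\mathbb R$,
$$\lim_{N\to\infty}\mathbf P(2\beta B_N-\ell_N\le y)=\exp\Bigl(-\frac\alpha2(2\beta)^\alpha\chi(\beta)e^{-y}\Bigr).$$

In this regime, the rest of the system only shifts the Gumbel law, by $\ln\chi(\beta)$. In view of [3, 9], one expects $\chi(\beta)>1$ for $\beta>\beta_\alpha$. We neither prove nor use this.

**Corollary 2.4.** Let $\beta_*$ be the supremum of those $b$ such that $2\beta B_N/\ln N\to1$ in probability for all $0<\beta<b$. Then $\beta_\alpha<\beta_*<\infty$.

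### 2.4 Open Problems

1. We do not prove that $B_N/\ln N$ converges for large $\beta$. What are its limit and its fluctuations in the ground state?
2. Is $\beta_*$ the point at which $\chi$ becomes infinite? Does the free energy have a singularity there?

### 2.5 Structure of the Paper

Sections 3 and 4 prove the upper and lower bounds of Theorem 2.1. Section 5 proves Theorem 2.2, and Section 6 proves Theorem 2.3 and Corollary 2.4. The Mézard–Parisi formula enters only through Proposition 5.2. It is not needed for Theorem 2.1, for Corollary 2.4, or for any statement with $\beta\le\beta_\alpha$.

The letters $c,C$ denote positive constants that do not depend on $N$ and may change from line to line. In Sections 3 and 4 they depend only on $\alpha$. We always take $N$ large. *Deleting* a bond means setting its coupling to zero. For $S\subseteq[N]$, we write $\partial S$ for the set of bonds with exactly one endpoint in $S$. Finally, $M(X)$ is the number of broken bonds with weight in $X$.

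## 3 Establishing the Upper Bound

### 3.1 Strong Clusters

Let $T\ge T_0:=10^{1/\alpha}$. Call a bond *strong* if its weight exceeds $T$. The *clusters* are the connected components of the graph of strong bonds, and $S(A)$ is the union of the clusters that meet $A\subseteq[N]$. Let $\tilde J$ be $J$ conditioned on $|J|\le T$. Then
$$N\,\mathbb E\tilde J^2\le v_T:=\frac{2\alpha}{2-\alpha}T^{2-\alpha}.$$

**Lemma 3.1.** We have $\mathbb Ee^{|S(A)|}\le4^{|A|}$. Given $S(A)=S$ and the strong bonds in $S$ with their couplings, the remaining couplings are independent. Those that meet $S$ have the law of $\tilde J$, and the others have the law of $J$. The same statements hold after deleting any fixed set of bonds.

*Proof.* The size of $S(A)$ is dominated by the total size of $|A|$ independent Galton–Watson trees with offspring law Binomial$(N,1/(10N))$. Let $g_h$ be the exponential moment of the size of the first $h$ generations of one tree. Then $g_0=1$ and $g_{h+1}\le\exp(1+(g_h-1)/10)$. Since $e^{1.3}<4$, we get $g_h\le4$ for all $h$.

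The conditioning specifies the strong couplings in $S$ and says that no other bond meeting $S$ is strong. This gives the second assertion. ∎

### 3.2 The Effective Coupling

Take $T=T_0$. For a bond $e$, define
$$F_e^\pm=\frac1\beta\ln\sum_{\sigma:\,\sigma_e=\pm1}\exp\Bigl(\beta\sum_{f\ne e}J_f\sigma_f\Bigr),\qquad K_e=\frac{F_e^+-F_e^-}2,$$
with the corresponding maxima when $\beta=\infty$. In that case $-K_e$ is the critical value of the bond, as in [1]. The variable $K_e$ is symmetric and independent of $J_e$, and for finite $\beta$,
$$\langle\sigma_e\rangle=\tanh\bigl(\beta(J_e+K_e)\bigr),\qquad G_N(e\text{ broken})=\frac1{1+e^{2\beta(|J_e|+\operatorname{sgn}(J_e)K_e)}}.\tag{3.1}$$
Let $\mathcal D_e$ be the event that the endpoints of $e$ lie in different clusters once $e$ is deleted.

**Lemma 3.2.** We have $\mathbb P(\mathcal D_e^c)\le C/N$. There is $\lambda_0=\lambda_0(\alpha)>0$ such that $\mathbb E[e^{\lambda K_e};\mathcal D_e]\le4$ for all $|\lambda|\le\lambda_0$ and $0<\beta\le\infty$.

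*Proof.* Take $e=12$. By symmetry among the vertices, $\mathbb P(\mathcal D_e^c)\le\mathbb E|S(\{1\})|/(N-1)$, which gives the first claim.

Let $S$ be the cluster of $1$ after deleting $e$, and suppose that $2\notin S$. Condition on all the weights and on the signs outside $\partial S\setminus\{e\}$. Reversing all the remaining signs amounts to flipping the spins in $S$, which turns $K_e$ into $-K_e$. Hence $K_e$ has conditional mean zero. Reversing the sign of one $J_f$ changes $K_e$ by at most $2|J_f|$. By the bounded differences inequality, the conditional expectation of $e^{\lambda K_e}$ is at most
$$\exp\Bigl(\frac{\lambda^2}2\sum_{f\in\partial S\setminus\{e\}}J_f^2\Bigr).$$
If $|\lambda|T\le1$, then $\mathbb Ee^{\lambda^2\tilde J^2/2}\le1+\lambda^2v_T/N$. Lemma 3.1 now gives
$$\mathbb E[e^{\lambda K_e};\mathcal D_e]\le\mathbb Ee^{\lambda^2v_T|S|}\le4\qquad\text{for }|\lambda|\le\lambda_0:=\min(T^{-1},v_T^{-1/2}).\quad∎$$

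### 3.3 Proof of the Upper Bound in Theorem 2.1

Let $\gamma=\min(2\beta,\lambda_0)$. By (3.1), or by its limit when $\beta=\infty$,
$$G_N(e\text{ broken})\le e^{-\gamma(|J_e|+\operatorname{sgn}(J_e)K_e)}.$$
The pair $(K_e,\mathcal D_e)$ is independent of $J_e$. For $t=\gamma^{-1}\ln N$, Lemma 3.2 therefore yields
$$\mathbf P(B_N>t)\le\binom N2\frac{t^{-\alpha}}N\Bigl(4e^{-\gamma t}+\frac CN\Bigr)\le Ct^{-\alpha}\to0 .$$
Any $C_0\ge1/\lambda_0$ will do. ∎

## 4 Establishing the Lower Bounds

### 4.1 A Switching Inequality

Put $I_e=J_e\sigma_e$, so that $e$ is broken exactly when $I_e<0$. The law of the disorder is invariant under $(J_e)\mapsto(J_e\sigma_e)$ for each fixed $\sigma$. It follows that under $\mathbf P$, the array $I$ has density
$$g(I)=2^N\Bigl(\sum_{S\subseteq[N]}\exp\Bigl(-2\beta\sum_{e\in\partial S}I_e\Bigr)\Bigr)^{-1}$$
with respect to the product law $\mathbb P$. For $\beta=\infty$ we take the limit of this expression. In particular,
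$$g(I+\Delta)\ge g(I)\quad\text{if}\quad\sum_{e\in\partial S}\Delta_e\ge0\ \text{ for all }S.\tag{4.1}$$
We will apply (4.1) to sums of cycles with one negative bond each. Such frustrated loops were used to plant ground states in [7].

Let $E$ be a set of bonds. Let $\mathcal A,\mathcal B$ be events of positive $\mathbb P$-probability that depend only on the coordinates in $E$, and let $\mathcal O$ depend only on the other coordinates. Suppose that $g(I')\ge\kappa g(I)$ whenever $I\in\mathcal A$ and $I'\in\mathcal B$ agree outside $E$. Integrating this inequality gives
$$\mathbf P(I\in\mathcal B\cap\mathcal O)\ge\kappa\,\frac{\mathbb P(\mathcal B)}{\mathbb P(\mathcal A)}\,\mathbf P(I\in\mathcal A\cap\mathcal O).\tag{4.2}$$

We also need a supply of broken bonds. Set $a=100^{-1/\alpha}$ and $D=10^4$. The bonds of weight at least $a$ form an Erdős–Rényi graph $\Gamma_a$ with parameter $100/N$. Call a bond of $\Gamma_a$ *tame* if both its endpoints have degree at most $D$ in $\Gamma_a$. Let $\mathcal G$ be the event that at least $N$ tame bonds are broken.

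**Lemma 4.1.** $\mathbf P(\mathcal G)\to1$, uniformly in $\beta$.

*Proof.* With high probability, $\Gamma_a$ has at least $49N$ bonds and the sum of its squared degrees is at most $2DN$. Then at least $40N$ bonds are tame. Given such weights and a fixed configuration, Hoeffding's inequality shows that fewer than $N$ tame bonds are broken with probability at most $e^{-18N}$. Take a union bound over the $2^N$ configurations. ∎

### 4.2 Merging Broken Bonds

The next proposition trades $n$ broken bonds of order one for a single broken bond of order $n$. We join them along a tree in which most bonds carry only a small load. This keeps the cost exponential in $n$.

**Proposition 4.2.** There is $C_1=C_1(\alpha)\ge1$ such that for all $0<\beta\le\infty$ and every power of two $n$ with $2\le n\le\ln N$, the level $t=an/2$ satisfies
$$\mathbf P(\mathcal G,\ B_N<t)\le\frac{e^{C_1n}}N,\qquad\mathbf EM([t,\infty))\ge e^{-C_1n}N\,\mathbf P(\mathcal G).$$

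*Proof.* For $1\le i<n$, let $s_i$ be the largest power of two dividing $i$, and put $s_0=n$. Make $\{0,\dots,n-1\}$ a tree rooted at $0$ by taking $i-s_i$ as the parent of $i\ge1$. The subtree of $i$ has $s_i$ vertices, and $i$ has $d_i=\log_2s_i$ children. At most $n2^{-j}$ vertices have $d_i=j$. Hence
$$\prod_is_i\le e^{Cn},\qquad\prod_i(D+2+d_i)^{d_i}\le e^{Cn}.\tag{4.3}$$

A *frame* is a list $(u_i,v_i)_{0\le i<n}$ of $2n$ distinct elements of $[N]$. Its *rungs* are the bonds $e_i=u_iv_i$. Its two *rails* of index $i\ge1$ are $u_iu_{i-s_i}$ and $v_iv_{i-s_i}$. Let $E$ be the set of rungs and rails, and define the following events.

- $\mathcal A$: every rung has $I_e\le-a$, and every rail has $I_e\le a$.
- $\mathcal B$: $I_{e_0}\in[-2t,-t]$, every other rung has $I_e\ge0$, and the rails of index $i$ have $I_e\ge2as_i$.
- $\mathcal O_1$: every vertex of the frame meets at most $D$ bonds of $\Gamma_a$ outside $E$.
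- $\mathcal O_2$: $\mathcal O_1$ holds, and no bond outside $E$ has $I_e\le-t$.

*Comparing the densities.* For $j\ge1$, let $P_j$ be the path that follows the rails from $u_0$ to $u_j$, crosses $e_j$, and follows the rails to $v_0$. A rail of index $i$ lies on exactly $s_i$ of these paths.

Suppose that $I\in\mathcal A$ and $I'\in\mathcal B$ agree outside $E$. Then $I'-I$ is at least $-(n-1)a$ on $e_0$, at least $a$ on the other rungs, and at least $as_i$ on the rails of index $i$. In other words,
$$I'-I\ge a\sum_{j=1}^{n-1}(\mathbf 1_{P_j}-\mathbf 1_{\{e_0\}}).$$
A cut that contains $e_0$ also contains a bond of each $P_j$. So $g(I')\ge g(I)$ by (4.1).

*Comparing the probabilities.* We have $\mathbb P(\mathcal A)\le(50/N)^n$, while (4.3) gives
$$\mathbb P(\mathcal B)=\frac{(1-2^{-\alpha})t^{-\alpha}}{2N}\,2^{1-n}\prod_{i=1}^{n-1}\Bigl(\frac{(2as_i)^{-\alpha}}{2N}\Bigr)^2\ge e^{-Cn}N^{1-2n}.$$
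Summing (4.2) over the frames, we obtain for $l=1,2$,
$$\mathbf E\,\#\{\text{frames}:I\in\mathcal B\cap\mathcal O_l\}\ge e^{-Cn}N^{1-n}\,\mathbf E\,\#\{\text{frames}:I\in\mathcal A\cap\mathcal O_l\}.\tag{4.4}$$

*Counting on the right.* On $\mathcal G$, choose the rungs one at a time among the tame broken bonds, so that no two share a vertex or are joined by a bond of $\Gamma_a$. Each choice excludes at most $2D^2$ tame bonds. This produces at least $(N-2D^2n)^n\ge(N/2)^n$ frames with $I\in\mathcal A\cap\mathcal O_1$. If $B_N<t$, they all satisfy $\mathcal O_2$ as well.

*Counting on the left.* Fix $I$, and consider a frame with $I\in\mathcal B\cap\mathcal O_1$. Its rails belong to $\Gamma_a$, and the vertices $u_i,v_i$ have degree at most $D+2+d_i$ in $\Gamma_a$. Choose the children of each vertex in turn, starting from $u_0$ and $v_0$. By (4.3), each choice of $e_0$ extends to at most $e^{Cn}$ such frames. There are at most $M([t,\infty))$ choices of $e_0$, and at most one if $\mathcal O_2$ is required.

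The two assertions now follow from (4.4) with $l=2$ and $l=1$, respectively. ∎

### 4.3 Completion of the Proof of Theorem 2.1

Let $n$ be the largest power of two not exceeding $\ln N/(2C_1)$. Lemma 4.1 and Proposition 4.2 give $B_N\ge c_0\ln N$ with high probability, where $c_0=a/(8C_1)$.

Next, let $\beta<\infty$ and $t=(1/(2\beta)-\varepsilon)\ln N$, where we may assume $\varepsilon<1/(2\beta)$. For a single bond $e$, take
$$\mathcal A=\{I_e\le-a\},\qquad\mathcal B=\{-t-1\le I_e\le-t\},\qquad\mathcal O=\{I_f>-t\text{ for all }f\ne e\}.$$
Passing from $\mathcal A$ to $\mathcal B$ lowers $I_e$ by at most $t+1$, so (4.2) holds with $\kappa=e^{-2\beta(t+1)}$. As $e$ varies, the events $\mathcal B\cap\mathcal O$ are disjoint. On $\mathcal G\cap\{B_N<t\}$, at least $N$ of the events $\mathcal A\cap\mathcal O$ occur. Summing over $e$,
$$\mathbf P(\mathcal G,\ B_N<t)\le Ct^{1+\alpha}e^{2\beta(t+1)}/N\to0 .$$

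Finally, the number of bonds of weight at least $x\ln N$, divided by $\frac12N(x\ln N)^{-\alpha}$, tends to one in probability. By monotonicity, the convergence is uniform for $x$ in compact subsets of $(0,\infty)$. This proves the assertion about $r_N$. ∎

## 5 Establishing the Convergence and Decay of the Overlaps

### 5.1 Small Overlaps Slightly Beyond $\beta_\alpha$

As in [2, Section 3], we combine the second moment method with concentration. Conditioning on the heaviest bonds makes the exceptional probability smaller than any power of $N$, which Section 6 will require.

**Proposition 5.1.** For every $0<\varepsilon<1$, there exist $\beta(\varepsilon)\in(\beta_\alpha,2\beta_\alpha)$ and $c>0$ such that for large $N$,
$$\sup_{0<\beta\le\beta(\varepsilon)}\mathbb E\langle\mathbf 1\{|R_2|\ge\varepsilon\}\rangle\le\exp(-N^c).$$

*Proof.* Put $\eta=\varepsilon^4/400$, and choose $b>0$ with $\int_0^b(2\beta_\alpha x)^2\mu(dx)\le\eta$. Since $\int_0^\infty\tanh^2(\beta_\alpha x)\mu(dx)=1$, we can choose $\beta(\varepsilon)\in(\beta_\alpha,2\beta_\alpha)$ such that
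$$\int_0^\infty\tanh^2(\beta(\varepsilon)x)\mu(dx)<1+\frac{\varepsilon^2}{12},\qquad\int_b^\infty\tanh^2(\beta(\varepsilon)x)\mu(dx)<1.\tag{5.1}$$
All the estimates below are uniform in $\beta\le\beta(\varepsilon)$.

Take $T=N^{1/10}$ and $\delta=T^{-\alpha}$. By Chernoff's bound and Lemma 3.1, outside an event of probability $\exp(-N^c)$ there are at most $\delta N$ strong bonds, and every cluster has at most $\delta^{-1/2}$ vertices. The sum of the squared cluster sizes is then at most $(1+2\sqrt\delta)N$.

Condition on such a set of strong bonds and on their couplings. Let $\nu$ be the Gibbs measure on $\{-1,1\}^N$ of these bonds alone. For $u\in\{0,b\}$, set
$$w_u(\sigma)=\prod_{e:\,u<|J_e|\le T}\bigl(1+\tanh(\beta J_e)\sigma_e\bigr),\qquad W_u=\nu(w_u).$$
Then $G_N=w_0\nu/W_0$ and $\mathbb EW_u=1$. The sum of $\sigma_e^1\sigma_e^2$ over the bonds that are not strong is at most $(N^2R_2^2-N)/2+\delta N\le N^2R_2^2/2$. Therefore
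$$\mathbb E\,w_u(\sigma^1)w_u(\sigma^2)\le e^{\kappa_uNR_2^2/2},\qquad\kappa_u:=N\,\mathbb E\bigl[\tanh^2(\beta\tilde J);|\tilde J|>u\bigr].\tag{5.2}$$
By (5.1), $\kappa_0\le1+\varepsilon^2/12$ and $\kappa_b\le1-c$.

*The contribution of large overlaps.* The measure $\nu$ is invariant under flipping any cluster, so $\nu(\sigma)\le2^{\delta N-N}$. Under the uniform measure, $R_2=x$ has probability at most $\exp(-N(x^2/2+x^4/12))$. Hence
$$\mathbb E\,\nu^{\otimes2}\bigl(w_0(\sigma^1)w_0(\sigma^2)\mathbf 1\{|R_2|\ge\varepsilon\}\bigr)\le4^{\delta N}(N+1)e^{-\varepsilon^4N/24}.\tag{5.3}$$

*A lower bound on $W_0$.* Under $\nu^{\otimes2}$, the variable $NR_2$ is a sum of independent symmetric contributions, one for each cluster and bounded by its size. With a standard Gaussian $Z$, write $e^{\kappa_bNR_2^2/2}=\mathbb E_Ze^{Z\sqrt{\kappa_bN}R_2}$. Then (5.2) gives
$$\mathbb EW_b^2\le\bigl(1-\kappa_b(1+2\sqrt\delta)\bigr)^{-1/2}\le C .$$
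By the Paley–Zygmund inequality, $\mathbb P(W_b\ge1/2)\ge c$. If $\langle\cdot\rangle_b$ denotes the average under $w_b\nu/W_b$, Jensen's inequality gives
$$\ln W_0\ge\ln W_b+\beta\sum_{|J_e|\le b}J_e\langle\sigma_e\rangle_b-\sum_{|J_e|\le b}\ln\cosh(\beta J_e).$$
The first sum is symmetric, given all the weights and the signs of the bonds heavier than $b$. The second sum has mean at most $\eta N/2$ and variance $O(N)$. It follows that $\mathbb P(\ln W_0\ge-2\eta N)\ge c$.

The function $\ln W_0$ is $2\beta$-Lipschitz in each of the couplings that remain random. When these are revealed one at a time, its martingale differences are bounded by $4\beta T$, and the sum of their conditional variances is at most $CN^2\mathbb E\tilde J^2\le CNT^2$. Freedman's inequality [5] yields
$$\mathbb P(|\ln W_0-\mathbb E\ln W_0|\ge\eta N)\le2\exp(-cN^{4/5}).$$
Thus $\mathbb E\ln W_0\ge-3\eta N$, and $W_0\ge e^{-4\eta N}$ except with probability $2\exp(-cN^{4/5})$. Since $8\eta<\varepsilon^4/24$ and $\delta\to0$, the proposition follows from (5.3). ∎

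### 5.2 Self-Averaging of the Number of Broken Bonds

We use the Mézard–Parisi formula in the following form. Let $d>0$, let $y_1,y_2,\dots$ be i.i.d., bounded and symmetric, and write $\pi(\cdot)$ for an independent Poisson variable with the indicated mean. With i.i.d. uniform indices $i_k,j_k\in[N]$,
$$\lim_{N\to\infty}\frac1N\mathbb E\ln\sum_\sigma\exp\sum_{k\le\pi(dN/2)}y_k\sigma_{i_k}\sigma_{j_k}$$
equals the infimum of
$$\ln2+\mathbb E\ln\Bigl\langle\cosh\sum_{k\le\pi(d)}y_k\xi_k\Bigr\rangle_*-\mathbb E\ln\Bigl\langle\exp\sum_{k\le\pi(d/2)}y_k\xi_{2k-1}\xi_{2k}\Bigr\rangle_* .\tag{5.4}$$
Here $\langle\cdot\rangle_*$ is a random probability measure for $\xi\in\{-1,1\}^{\mathbb N}$, independent of the other variables. It ranges over the Mézard–Parisi trial measures, which are mixtures of product measures with Ruelle cascade weights and hierarchically generated means. We only use that this class does not depend on the law of $y_1$. The upper bound is due to Franz and Leone [4] and Panchenko and Talagrand [14]. The lower bound is [13, Theorem 2.1]; see also [11].

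We deduce differentiability from this formula by the argument used for the Parisi formula in [12].

**Proposition 5.2.** For $0<\beta<\infty$ and $0<b<b'<\infty$, the ratio $M([b,b'])/N$ converges in $\mathbf P$-probability, and with all moments, to a constant.

*Proof.* Define
$$\psi(x)=\operatorname{sgn}(x)\mathbf 1\{b\le|x|\le b'\},\qquad U=\sum_e\psi(J_e)\sigma_e,\qquad\phi_N(s)=\frac1N\ln\langle e^{sU}\rangle .$$
Take $T=\max(T_0,b')$ and $0<\varepsilon<\min(b,1/T)$. Let $\phi_N^\varepsilon(s)$ be the same quantity after deleting the bonds with weight outside $[\varepsilon,1/\varepsilon]$. We claim that
$$\limsup_{N\to\infty}\mathbb E|\phi_N(s)-\phi_N^\varepsilon(s)|\le C(\varepsilon^\alpha+\varepsilon^{2-\alpha}),\tag{5.5}$$
with $C$ independent of $\varepsilon$.

Let $V$ be the union of the clusters that contain a bond heavier than $1/\varepsilon$. Let $E$ consist of the bonds lighter than $\varepsilon$, together with the bonds that meet $V$ and are not strong. A given bond is heavier than $1/\varepsilon$ with probability $\varepsilon^\alpha/N$. Given this event, Lemma 3.1 bounds by $16v_T$ the expected sum of $J_e^2$ over the non-strong bonds that meet its cluster. Hence
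$$\mathbb E\sum_{e\in E}J_e^2\le CN(\varepsilon^\alpha+\varepsilon^{2-\alpha}).$$

Each of $N\phi_N(s)$ and $N\phi_N^\varepsilon(s)$ is a difference of two log-partition functions. Remove the bonds of $E$ from all four, including their terms in $U$. Each log-partition function changes by a quantity of the form $X=\ln\langle e^Y\rangle'$. Here $\langle\cdot\rangle'$ is the Gibbs average after the removal, and $Y=\sum_{e\in E}y_e\sigma_e$ with $|y_e|\le C|J_e|$.

Given the weights, the $y_e$ are independent, symmetric, and independent of $\langle\cdot\rangle'$. Jensen's inequality gives both $X\ge\langle Y\rangle'$ and $\mathbb EX\le\frac12\mathbb E\sum_Ey_e^2$. Consequently,
$$\mathbb E|X|\le\frac12\mathbb E\sum_Ey_e^2+2\Bigl(\mathbb E\sum_Ey_e^2\Bigr)^{1/2}.$$
After the removal, $V$ is disconnected from its complement and contributes a factor that does not depend on $s$. Outside $V$, the truncated and untruncated systems coincide. The two differences are then equal, which proves (5.5).

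The truncated system lives on an Erdős–Rényi graph with parameter $d/N$, where $d=\varepsilon^{-\alpha}-\varepsilon^\alpha$. Its couplings are $y_k=\beta x_k+s\psi(x_k)$, where the $x_k$ are bounded and symmetric, with a law that does not depend on $N$. This graph can be coupled with the Poisson multigraph above so that they differ in $O(1)$ edges on average. By the Efron–Stein inequality, $\phi_N^\varepsilon(s)$ has variance $O(1/N)$. It therefore converges in $L^1$ to a constant $\phi^\varepsilon(s)$, the difference of the infima of (5.4) at $s$ and at $0$.

The last term of (5.4), with its sign, is concave in $s$. The second derivative of the middle term is an expected variance, and is at most
$$\mathbb E\Bigl(\sum_{k\le\pi(d)}|\psi(x_k)|\Bigr)^2\le L:=b^{-\alpha}+b^{-2\alpha}.$$
An infimum of concave functions is concave, so $\phi^\varepsilon(s)-Ls^2/2$ is concave.

By (5.5), $\phi_N(s)$ converges in $L^1$ to $\phi(s)=\lim_{\varepsilon\to0}\phi^\varepsilon(s)$. The function $\phi$ is convex, vanishes at $0$, and satisfies $\phi(s)+\phi(-s)\le Ls^2$. Thus it is differentiable at $0$, and Chernoff's bound gives $U/N\to\phi'(0)$ in $\mathbf P$-probability.

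Finally, $U+2M([b,b'])$ is the number of bonds with weight in $[b,b']$. This binomial variable obeys the law of large numbers, dominates $M([b,b'])$, and has bounded moments after division by $N$. ∎

### 5.3 Proof of Theorem 2.2

Let $m_N=\tanh(\beta K_{12})$. By (3.1), and since $J_{12}\to0$ in probability,
$$\mathbb E\langle R_{2k}^2\rangle=\mathbb E\langle\sigma_1\sigma_2\rangle^{2k}+O(1/N)=\mathbb Em_N^{2k}+o(1).$$
If $\beta\le\beta_\alpha$, Proposition 5.1 shows that $m_N\to0$ in probability, so all the $q_k$ vanish.

For general $\beta$, (3.1) and the symmetry of $m_N$ give
$$\frac{\mathbf EM([b,b'])}N=\frac{N-1}{4N}\int_b^{b'}\Bigl(1-\mathbb E\frac{\theta(1-m_N^2)}{1-\theta^2m_N^2}\Bigr)\mu(dx),\qquad\theta=\tanh(\beta x).$$
The left side converges for all $b<b'$ by Proposition 5.2. Hence all subsequential limits $m$ of $m_N$ produce the same power series
$$\sum_{k\ge0}\theta^{2k+1}\bigl(\mathbb Em^{2k}-\mathbb Em^{2k+2}\bigr).$$
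This determines the even moments of the bounded symmetric variable $m$. Therefore
$$m_N\to m\ \text{ in distribution},\qquad q_k(\beta)=\mathbb Em^{2k}.\tag{5.6}$$

For the upper bound, note that for $0<p\le1$,
$$\tanh^{2k}(x)\le\exp(-2ke^{-2|x|})\le k^{-p}e^{2p|x|}.$$
For $\beta\ge\lambda_0$, take $p=\lambda_0/(2\beta)$. Lemma 3.2 gives $q_k\le8k^{-\lambda_0/(2\beta)}$.

For the lower bound, let $t\in\{a,2a,4a,\dots\}$, with $a$ as in Section 4. By (3.1),
$$\mathbf EM([t,\infty))\le50N\bigl(\mathbb P(|K_{12}|\ge t/2)+e^{-\beta t}\bigr).$$
Proposition 4.2 then provides $C_2=C_2(\alpha)$ such that for $\beta\ge C_2$,
$$\liminf_{N\to\infty}\mathbb P(|K_{12}|\ge t/2)\ge2e^{-C_2t}-e^{-\beta t}\ge e^{-C_2t}.$$
Take the smallest such $t$ with $\beta t\ge\ln(8k)$. Then $t\le a+2\ln(8k)/\beta$, and $\tanh^{2k}(\beta t/2)\ge1-4ke^{-\beta t}\ge1/2$. We conclude that
$$q_k\ge\tfrac12e^{-C_2a}(8k)^{-2C_2/\beta}\ge c\,k^{-2C_2/\beta}.\quad∎$$

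## 6 Establishing the Poisson Limit

Throughout this section, $T=T_0$.

### 6.1 Decoupling the Strong Clusters

We show that the rest of the system has only a limited influence on a union of clusters. The exponential rate in this estimate must be small enough to be integrated by Lemma 3.1.

Let $S\subseteq[N]$ have size $1\le k\le(\ln N)^2$. Prescribe arbitrary real couplings on some of the bonds inside $S$, and let $\nu$ be the Gibbs measure on $\{-1,1\}^S$ of these bonds alone. Under $\mathbb E_S$, the other couplings are independent, with the law of $\tilde J$ if the bond meets $S$ and the law of $J$ otherwise.

**Proposition 6.1.** There is $\bar\beta>\beta_\alpha$ such that for large $N$, uniformly in $0<\beta\le\bar\beta$, in the choices above, and in nonempty $\mathcal U,\mathcal V\subseteq\{-1,1\}^S$,
$$\mathbb E_S\Bigl(\frac{G_N(\sigma|_S\in\mathcal U)}{G_N(\sigma|_S\in\mathcal V)}\Bigr)^2\le2e^k\Bigl(\frac{\nu(\mathcal U)}{\nu(\mathcal V)}\Bigr)^2 .$$

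*Proof.* Assume $\beta\le2\beta_\alpha$, so that the constants below depend only on $\alpha$. For $\rho\in\{-1,1\}^S$, let $W(\rho)$ be the partition function with $\sigma|_S=\rho$ and with the prescribed bonds deleted. Then $G_N(\sigma|_S=\rho)\propto\nu(\rho)W(\rho)$, and Jensen's inequality gives
$$\Bigl(\frac{\nu(W\mid\mathcal U)}{\nu(W\mid\mathcal V)}\Bigr)^2\le\nu(W^2\mid\mathcal U)\,\nu(W^{-2}\mid\mathcal V).$$
It thus suffices to prove $\mathbb E_S(W(\rho)/W(\rho'))^2\le2e^k$ for fixed $\rho,\rho'$.

The random bonds inside $S$ contribute an independent factor to this ratio. Its second moment is at most $(\mathbb E\cosh(4\beta\tilde J))^{k^2}=1+o(1)$. The remaining factor is
$$Y=\frac{\langle e^{h_\rho}\rangle_0}{\langle e^{h_{\rho'}}\rangle_0},\qquad h_\rho(\sigma)=\beta\sum_{i\in S,\,j\notin S}J_{ij}\rho_i\sigma_j ,$$
where $\langle\cdot\rangle_0$ is the Gibbs average of the system on $S^c$ alone. Write $\langle\cdot\rangle_\rho$ for this average tilted by $e^{h_\rho}$.

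Keep each bond of $\partial S$ independently with probability $s\in[0,1]$, and delete it otherwise. For $q\in\{2,4\}$, let $\Phi_q(s)=\mathbb EY^q$ in this system, so that $\Phi_q(0)=1$. For $ij\in\partial S$ with $i\in S$, denote by $Y_{ij},m_{ij},m'_{ij}$ the values of $Y,\rho_i\langle\sigma_j\rangle_\rho,\rho'_i\langle\sigma_j\rangle_{\rho'}$ after deleting $ij$. Then
$$Y=Y_{ij}\frac{1+\theta m_{ij}}{1+\theta m'_{ij}},\qquad\theta=\tanh(\beta J_{ij}),\qquad|\theta|\le\tanh(2\beta_\alpha T)<1 .$$

The derivative $\Phi_q'(s)$ is the sum over $ij$ of the expected change in $Y^q$ when that bond is switched on. Expand to second order in $(\theta m_{ij},\theta m'_{ij})$. The linear term has mean zero by symmetry, so
$$\Phi_q'(s)\le\frac CN\sum_{ij\in\partial S}\mathbb E\,Y_{ij}^q\bigl(m_{ij}^2+(m'_{ij})^2\bigr).$$

Now restore the bond $ij$. We have $C^{-1}\le Y_{ij}/Y\le C$ and $|m_{ij}|\le|\langle\sigma_j\rangle_\rho|+\beta|J_{ij}|$, and likewise for $m'_{ij}$. By independence, $\mathbb EY_{ij}^qJ_{ij}^2\le C\Phi_q/N$. Let $R'$ be the normalized overlap of two configurations on $S^c$, and for $0<\varepsilon<1$ put $\zeta_\rho=\langle\mathbf 1\{|R'|\ge\varepsilon\}\rangle_\rho$. Then
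$$\sum_{j\notin S}\langle\sigma_j\rangle_\rho^2=(N-k)\langle R'\rangle_\rho\le N(\varepsilon+\zeta_\rho).$$
Altogether, with a constant $C_3\ge1$ that does not depend on $\varepsilon$,
$$\Phi_q'(s)\le C_3k\,\mathbb E\bigl[Y^q(\varepsilon+N^{-1}+\zeta_\rho+\zeta_{\rho'})\bigr].\tag{6.1}$$
In particular, $\Phi_4(s)\le e^{4C_3k}$.

Take $\varepsilon=1/(2C_3)$, and let $\bar\beta=\beta(\varepsilon)$ be given by Proposition 5.1. By Jensen's inequality,
$$\zeta_\rho\le\bigl\langle\mathbf 1\{|R'|\ge\varepsilon\}\exp\bigl(h_\rho(\sigma^1)+h_\rho(\sigma^2)-2\langle h_\rho\rangle_0\bigr)\bigr\rangle_0 .$$
Averaging the exponential over the couplings in $\partial S$ gives at most $(\mathbb E\cosh(4\beta\tilde J))^{kN}\le e^{Ck}$. The system on $S^c$ is the Lévy model of size $N-k$ at inverse temperature $\beta(1-k/N)^{1/\alpha}\le\bar\beta$. Hence $\mathbb E\zeta_\rho\le\exp(Ck-(N-k)^c)$, and the same holds for $\rho'$.

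Since $k\le(\ln N)^2$ and $\mathbb EY^2\zeta_\rho\le(\Phi_4\,\mathbb E\zeta_\rho)^{1/2}$, inequality (6.1) becomes $\Phi_2'\le k\Phi_2+o(1)$. Therefore $\Phi_2(1)\le(1+o(1))e^k$. ∎

### 6.2 Moment Computations

From now on, fix $\beta\le\bar\beta$. Let $r\ge1$, and allow constants to depend on $r$ and $\beta$.

Delete the bonds $e_i=\{2i-1,2i\}$ for $i\le r$. Let $p(\tau)$, $\tau\in\{-1,1\}^r$, be the law of $(\sigma_{e_1},\dots,\sigma_{e_r})$ under the resulting Gibbs measure. Write $p(+)$ and $p(-)$ for its values at the two constant vectors.

Let $\mathcal D$ be the event that, after this deletion, the vertices $1,\dots,2r$ lie in distinct clusters and $|S(e_i)|\le(\ln N)^{3/2}$ for each $i$. By Lemmas 3.1 and 3.2, $\mathbb P(\mathcal D)\to1$. On $\mathcal D$, the Gibbs measure of these clusters alone gives every $\tau$ probability $2^{-r}$. Proposition 6.1 and Lemma 3.1 therefore imply
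$$\mathbb E\Bigl[\Bigl(\frac{p(\tau)}{p(+)}\Bigr)^2;\mathcal D\Bigr]\le2\cdot4^{2r}\qquad\text{for all }\tau.\tag{6.2}$$
In particular, $\Psi_{N,r}:=\mathbb E[p(-)/p(+);\mathcal D]$ is bounded in $N$.

Restore the bonds $e_i$ with weights $x_i$, and put $z_i=e^{-2\beta x_i}$. Reversing the spin at $2i$ together with all the couplings at that vertex, we may assume $J_{e_i}>0$. The Gibbs probability that all $r$ bonds are broken is then
$$\frac{z_1\cdots z_r\,p(-)}{\sum_\tau p(\tau)\prod_{i:\tau_i=-1}z_i}.$$
After division by $z_1\cdots z_r$, this differs from $p(-)/p(+)$ by at most $(\max_iz_i)\sum_\tau p(-)p(\tau)/p(+)^2$. By (6.2), uniformly in $N$,
$$\mathbf P\bigl(\mathcal D,\ e_1,\dots,e_r\text{ broken}\bigm||J_{e_i}|=x_i,\ i\le r\bigr)=z_1\cdots z_r\bigl(\Psi_{N,r}+O(\max_iz_i)\bigr).\tag{6.3}$$

Let $\mathcal I\subset\mathbb R$ be a finite union of intervals that is bounded from below, and let $X_N=\{x:2\beta x-\ell_N\in\mathcal I\}$. A change of variables gives
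$$\frac N2\int_{X_N}e^{-2\beta x}\mu(dx)\to\Lambda(\mathcal I):=\frac\alpha2(2\beta)^\alpha\int_{\mathcal I}e^{-y}dy.\tag{6.4}$$

Call a strong bond *regular* if it is a bridge of its cluster and this cluster has at most $(\ln N)^{3/2}$ vertices. Let $M^\circ$ be the number of regular broken bonds with weight in $X_N$. By Lemma 3.2, the expected number of bonds with weight in $X_N$ that are not bridges is $O((\ln N)^{-\alpha})$. By Lemma 3.1, with high probability no cluster is too large. Hence
$$\mathbf P(M^\circ\ne M(X_N))\to0.\tag{6.5}$$

**Lemma 6.2.** $\mathbf E[M^\circ(M^\circ-1)\cdots(M^\circ-r+1)]=\Lambda(\mathcal I)^r\,\Psi_{N,r}+o(1)$.

*Proof.* Expand the left side over ordered $r$-tuples of distinct bonds. There are $(1+o(1))(N^2/2)^r$ vertex-disjoint tuples. If $e_1,\dots,e_r$ are strong, then $\mathcal D$ says exactly that they are regular and lie in distinct clusters. By (6.3) and (6.4), the tuples in distinct clusters contribute $\Lambda(\mathcal I)^r\Psi_{N,r}+o(1)$.

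Consider a tuple of regular bonds, with weights in $X_N$, that occupies at most $r-1$ clusters. Condition on the union $S$ of these clusters and on its strong couplings. Under $\nu$, the bridges are broken independently, and each bond of the tuple is broken with probability at most $e^{-2\beta|J_e|}\le C(\ln N)^3/N$. By Proposition 6.1 with $\mathcal V=\{-1,1\}^S$, the conditional probability that the whole tuple is broken is at most $Ce^{|S|}(\ln N)^{3r}N^{-r}$.

We have $S=S(A)$ for some $A$ with $|A|\le r-1$, and each such $A$ accounts for at most $(\ln N)^{4r}$ tuples. By Lemma 3.1, these tuples contribute $O((\ln N)^{7r}/N)$ in total. ∎

### 6.3 Proofs of Theorem 2.3 and Corollary 2.4

*Proof of Theorem 2.3.* We first show that $\chi(\beta)<\infty$ and $\Psi_{N,r}\to\chi(\beta)^r$.

Suppose that $\beta\le\beta_\alpha$. For every $n\ge1$, Proposition 5.1 gives
$$\mathbb E\langle\sigma_1\cdots\sigma_n\rangle^2=\mathbb E\langle R_2^n\rangle+O(1/N)\to0 .$$
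Deleting $r$ fixed bonds changes the Gibbs measure by a density that tends uniformly to one in probability. Thus $p(\tau)\to2^{-r}$ in probability, and (6.2) yields $\Psi_{N,r}\to1=\chi(\beta)^r$.

Now let $\beta_\alpha<\beta\le\bar\beta$. For $r=1$ we have $p(-)/p(+)=(1-m_N)/(1+m_N)$. By (5.6), (6.2) and the symmetry of $m$,
$$\Psi_{N,1}\to\mathbb E\frac{1-m}{1+m}=\mathbb E\frac{1+m^2}{1-m^2}=\chi(\beta)<\infty .$$

For $r\ge2$, we use the fact that (6.3) also applies to bonds of bounded weight. Fix $b>0$, and put $\Lambda_b=\frac12\int_b^{b+1}e^{-2\beta x}\mu(dx)$. In the expansion of $\mathbf EM([b,b+1])^r$, the tuples that are not vertex-disjoint contribute $O(N^{r-1})$. The event $\mathcal D^c$ is independent of the couplings of the tuple, so it contributes $o(N^r)$. Hence
$$\mathbf E\Bigl(\frac{M([b,b+1])}N\Bigr)^r=\Lambda_b^r\bigl(\Psi_{N,r}+O(e^{-2\beta b})\bigr)+o(1).$$
By Proposition 5.2, the left side differs by $o(1)$ from the $r$-th power of its value for $r=1$. Dividing by $\Lambda_b^r$,
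$$\limsup_{N\to\infty}|\Psi_{N,r}-\Psi_{N,1}^r|\le Ce^{-2\beta b},$$
with $C$ independent of $b$. Letting $b\to\infty$ gives $\Psi_{N,r}\to\chi(\beta)^r$.

By Lemma 6.2, $M^\circ$ converges in distribution, together with its mean, to a Poisson variable with mean $\chi(\beta)\Lambda(\mathcal I)$. Kallenberg's criterion [15, Proposition 3.22] gives the convergence of the point process of regular broken bonds. By (6.5), the process of all broken bonds has the same limit. The choice $\mathcal I=(y,\infty)$ gives the limit law of $B_N$. ∎

*Proof of Corollary 2.4.* For $\beta\le\bar\beta$, (6.2), (6.5) and Lemma 6.2 with $r=1$ give
$$\limsup_{N\to\infty}\mathbf P(2\beta B_N>\ell_N+y)\le Ce^{-y}.$$
Together with the lower bound in Theorem 2.1, this shows that $2\beta B_N/\ln N\to1$ in probability. Hence $\beta_*\ge\bar\beta>\beta_\alpha$. For $\beta>1/(2c_0)$, Theorem 2.1 gives $2\beta B_N/\ln N\ge2\beta c_0>1$ with high probability. Hence $\beta_*\le1/(2c_0)$. ∎
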